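# Sharp Hessian Restrictions for the Uniform Convergence of Sub-Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Kemp (2020) showed that if random convex functions converge point-wise in probability to a differentiable limit then their sub-gradients converge uniformly on compact sets. I ask which weaker restrictions on the Hessian, imposed in the viscosity sense on $\mathbb R^d$ with $d\ge2$, can replace convexity. Among restrictions preserved by positive multiples, the answer is exactly those that force convexity along $d$ linearly independent directions. Every other such restriction admits i.i.d. averages of locally Lipschitz functions, with quadratic mean, whose gradient error is bounded away from zero on a dense open set for every sample. I also consider bounding negative curvature by a continuous non-decreasing function $h$ of the largest positive curvature. When the bound is imposed in all directions, Kemp's conclusion holds if and only if $\int_1^\infty h(t)t^{-2}dt<\infty$. When it is imposed only along the coordinate axes, the conclusion holds if and only if $\int_1^\infty h(t)^{1/2}t^{-3/2}dt<\infty$.

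*JEL Classification:* C10, C13.

*Keywords:* Sub-gradients, separate convexity, uniform convergence, Hessian restrictions, one-step estimators

## 1. Introduction

Score tests and one-step estimators evaluate the gradient of an objective function at an estimated parameter, so their justification requires uniform control of that gradient. Convexity supplies this control automatically. Andersen and Gill (1982) and Pollard (1991) pass from point-wise to uniform convergence in probability of convex functions. Kemp (2020), extending Theorem 25.7 of Rockafellar (1970), obtains uniform convergence of the sub-gradients whenever the limit is differentiable.

Some relaxation of convexity is known to be possible. Functions that become convex on adding a fixed quadratic reduce at once to the convex case. For non-random functions that are convex in each coordinate separately, the required estimates are in Ball et al. (2000). For sample averages, Ruan (2024) and Tian and Royset (2026) obtain uniform convergence of sub-differentials from Vapnik–Chervonenkis, separability or definability conditions on the losses. Tian and Royset (2025) show that it can fail for Lipschitz losses and even for convex losses, although by Kemp's theorem the mean of their convex loss cannot be differentiable. These results do not say how much convexity is needed when the limit is smooth.

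I answer this question for restrictions on the Hessian. If the restriction is preserved by positive multiples, separate convexity in some basis is necessary as well as sufficient. The example proving necessity is an i.i.d. average. It can be made convex on every translate of a hyperplane, with negative curvature at most an arbitrarily small fraction of its positive curvature. I then allow that fraction to vanish as the curvature grows, and find exactly how fast it must vanish. The thresholds for convexity and for separate convexity are different.

Section 2 states the results, Section 3 draws their consequences for local expansions and one-step estimators, and Section 4 concludes. The proofs of the theorems are in the appendices.

## 2. Framework and Main Results

Throughout, $d\ge2$ and $N_r(\theta)$ is the closed ball of radius $r$ about $\theta$. For symmetric matrices, $B\succeq B_1$ means that $B-B_1$ is positive semi-definite. I write $\mu_{\min}(B)$ for the smallest eigenvalue of $B$, and $\mu_+(B)$ for the maximum of zero and its largest eigenvalue.

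A *Hessian restriction* is a closed set $\mathcal K$ of symmetric $(d\times d)$ matrices such that $0\in\mathcal K$ and such that $B\succeq B_1\in\mathcal K$ implies $B\in\mathcal K$. A function $q$ *tests* $f$ at $\theta$ if $q$ is $C^2$ near $\theta$ and $f-q$ has a local maximum at $\theta$. A continuous function $f$ on an open set is a *$\mathcal K$-function* if $\nabla^2q(\theta)\in\mathcal K$ whenever $q$ tests $f$ at $\theta$. This is the viscosity formulation of "$\nabla^2f\in\mathcal K$"; see Crandall et al. (1992) and Harvey and Lawson (2009). Convex functions are $\mathcal K$-functions for every $\mathcal K$. Convexity, separate convexity and subharmonicity each correspond to a cone $\mathcal K$.

Say that $\mathcal K$ has the *sub-gradient property* if the following always holds. Let $\Theta\subseteq\mathbb R^d$ be open, and let $\lambda_n$ be random locally Lipschitz $\mathcal K$-functions on $\Theta$, with each $\lambda_n(\theta)$ measurable. Suppose that $\lambda_n(\theta)\to\lambda_0(\theta)$ in probability for each $\theta$, where $\lambda_0$ is non-random and differentiable. Then, for every compact $\Gamma\subset\Theta$ and $\varepsilon>0$,

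$$\lim_{n\to\infty}P^*\Big(\sup_{\theta\in\Gamma}\ \sup_{s\in\partial\lambda_n(\theta)}\|s-\nabla\lambda_0(\theta)\|>\varepsilon\Big)=0. \tag{1}$$

Here $P^*$ is outer probability and $\partial$ is the Clarke sub-differential, which is the usual one for convex functions. For a jointly measurable selection, Equation (1) gives Kemp's convergence in extended probability.

**Theorem 1.** *Let $\mathcal K$ be a Hessian restriction with $t\mathcal K\subseteq\mathcal K$ for all $t>0$. The following are equivalent:*

(i) *$\mathcal K$ has the sub-gradient property.*

(ii) *There is a basis $v_1,\dots,v_d$ of $\mathbb R^d$ such that every $\mathcal K$-function is convex on every segment of its domain parallel to some $v_i$.*

*If* (ii) *fails then for each $\varepsilon\in(0,1)$ there are a unit vector $e$ and a $\mathbb Z^d$-periodic, 2-Lipschitz function $\phi$ with mean zero such that, for all $n$ and all $x_1,\dots,x_n\in\mathbb R^d$:*

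(a) *$\lambda_n(\theta)=\frac12\|\theta\|^2+n^{-1}\sum_{i=1}^n\phi(\theta-x_i)$ is a $\mathcal K$-function.*

(b) *On a dense open subset of $\mathbb R^d$, $\lambda_n$ is $C^\infty$ and $\|\nabla\lambda_n(\theta)-\theta-e\|<\varepsilon$.*

If the $x_i$ are independent and uniform on $[0,1]^d$ then $\lambda_n(\theta)\to\frac12\|\theta\|^2$ uniformly, almost surely. Part (b) therefore contradicts (i).

For a continuous non-decreasing $h:[0,\infty)\to[0,\infty)$, define the Hessian restrictions

$$\mathcal C_h=\{B:\mu_{\min}(B)\ge-h(\mu_+(B))\},\qquad \mathcal S_h=\{B:\min_iB_{ii}\ge-h(\mu_+(B))\}.$$

With $h=0$ these describe convexity and separate convexity respectively.

**Theorem 2.** *Let $h:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing. Then:*

(a) *$\mathcal C_h$ has the sub-gradient property if and only if $\displaystyle\int_1^\infty\frac{h(t)}t\,\frac{dt}t<\infty$.*

(b) *$\mathcal S_h$ has the sub-gradient property if and only if $\displaystyle\int_1^\infty\Big(\frac{h(t)}t\Big)^{1/2}\frac{dt}t<\infty$.*

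*When the relevant integral is finite, the hypotheses preceding Equation* (1) *also imply that $\sup_\Gamma|\lambda_n-\lambda_0|\to0$ in probability for every compact $\Gamma\subset\Theta$.*

**Remark 1.** The substance of Theorem 1 is necessity. For rotation-invariant cones, radial examples such as $\|\theta\|^\alpha$ with $0<\alpha<1$ are the familiar obstruction to Lipschitz estimates; see Harvey and Lawson (2018). Theorem 1 assumes neither symmetry nor convexity of $\mathcal K$. For example, it applies to the cone of matrices that are positive semi-definite on a given hyperplane and satisfy $\mu_{\min}\ge-\delta\mu_+$, for any $\delta>0$. Condition (ii) fails for this cone, although all its radial functions on $\mathbb R^d$ are convex.

**Remark 2.** Suppose that $h(t)=t/(\log t)^p$ for large $t$. Then $\mathcal C_h$ has the sub-gradient property exactly when $p>1$, and $\mathcal S_h$ has it exactly when $p>2$. Since $h$ is unbounded, these classes do not reduce to convex or separately convex functions on adding a fixed quadratic.

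**Remark 3.** Part (a) decides the question for every rotation-invariant $\mathcal K$. The criterion is $\int_1^\infty h_{\mathcal K}(t)t^{-2}dt<\infty$, where $h_{\mathcal K}(t)=\sup\{s:\operatorname{diag}(-s,t,\dots,t)\in\mathcal K\}$. If this integral is finite then $\mathcal K\subseteq\mathcal C_h$ for $h(t)=\int_t^{t+1}h_{\mathcal K}$. Otherwise the radial examples in Appendix B, built from $h(t)=\int_{(t-1)_+}^t\min\{h_{\mathcal K}(s),s\}ds$, are $\mathcal K$-functions.

**Remark 4.** The results do not depend on choosing Clarke's sub-differential. The positive statements are proved through local Lipschitz constants, and each counterexample fails at points near which the function is $C^2$.

## 3. Implications for Optimization Based Estimation

Let $Q_n$ be a random locally Lipschitz objective function on a neighbourhood of $\beta_0$. Suppose that, for each fixed $\psi$,

$$Q_n(\beta_0+n^{-1/2}\psi)-Q_n(\beta_0)-\langle T_n,\psi\rangle=\tfrac12\psi'A_0\psi+o_p(1), \tag{2}$$

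where $T_n=O_p(1)$ and $A_0$ is non-random, symmetric and positive definite. If $n^{-1}Q_n$ is a $\mathcal K$-function then so is the left side of Equation (2). When $\mathcal K$ has the sub-gradient property, any sub-gradient selection therefore satisfies

$$\sup_{\psi\in\Gamma}\big\|n^{-1/2}\nabla^\dagger Q_n(\beta_0+n^{-1/2}\psi)-T_n-A_0\psi\big\|\to0 \tag{3}$$

in outer probability, for compact $\Gamma$. Given any root-$n$ consistent $\widetilde\beta_n$ and consistent $\widetilde A_n$, the one-step estimator $\beta_n^*=\widetilde\beta_n-\widetilde A_n^{-1}n^{-1}\nabla^\dagger Q_n(\widetilde\beta_n)$ then satisfies $n^{1/2}(\beta_n^*-\beta_0)=-A_0^{-1}T_n+o_p(1)$. This applies, for example, to quantile regression with a regression function that is affine in each parameter separately, provided that Equation (2) holds.

Now let $\mathcal K$ be any cone violating (ii), and take $\phi$ from Theorem 1 with $\varepsilon=1/2$. Let $X_i$ be uniform on $[0,1]^d$ and $Y_i\sim\mathcal N(0,I)$, all independent. Then

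$$Q_n(\beta)=\sum_{i=1}^n\Big[\tfrac12\|\beta-Y_i\|^2+\phi(\beta-X_i)\Big]$$

is a $\mathcal K$-function. Each summand has mean $\frac12\|\beta\|^2+d/2$ and is Lipschitz near $\beta_0=0$ with a square-integrable constant. By Rademacher's theorem it is almost surely differentiable at $0$. A measurable minimizer $\widehat\beta_n$ is consistent, because $n^{-1}\sum_i\phi(\cdot-X_i)\to0$ uniformly.

These are the hypotheses of Lemma 19.31 and Theorem 5.23 of van der Vaart (1998). Those results give Equation (2), uniformly on compact sets, with $A_0=I$ and $T_n=n^{-1/2}\sum_i[\nabla\phi(-X_i)-Y_i]$. They also give $n^{1/2}\widehat\beta_n=-T_n+o_p(1)$, so the estimator is asymptotically normal.

Nevertheless, let $\widetilde\beta_n$ be the first point in a fixed enumeration of $\mathbb Q^d$ that lies within $1/n$ of $\widehat\beta_n$ and in the dense open set of part (b). With $\widetilde A_n=I$,

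$$\beta_n^*=\overline Y_n-n^{-1}\sum_i\nabla\phi(\widetilde\beta_n-X_i),\qquad\text{so}\qquad\|\beta_n^*\|\ge\tfrac12-\|\overline Y_n\|.$$

Thus one step, taken with the true Hessian from a starting value asymptotically equivalent to $\widehat\beta_n$, is inconsistent. The starting value is chosen adversely, but Equation (3) would have covered every such choice.

## 4. Conclusions

Among Hessian restrictions preserved by positive multiples, separate convexity in some basis is the exact limit of Kemp's theorem. Beyond that limit the score expansion can fail in an i.i.d. model where the expansion of the objective function and asymptotic normality both hold. Theorem 2 gives the exact amounts of sub-linear negative curvature that convexity and separate convexity can tolerate. I have not classified general restrictions that are neither cones nor rotation-invariant. The gap between the two thresholds shows that the integral test in part (a), applied along a basis, cannot provide that classification.

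## Appendix A. Proof of Theorem 1

I use the following standard facts. A $C^2$ function is a $\mathcal K$-function exactly when its Hessian lies in $\mathcal K$ everywhere. The class of $\mathcal K$-functions is preserved by translations, addition of affine functions, the rescalings $f\mapsto a^2f(\cdot/a)$, pairwise maxima and locally uniform limits.

Let $D=\{v:v'Bv\ge0\text{ for all }B\in\mathcal K\}$. If $v\notin D$ then some quadratic $\mathcal K$-function is not convex along $v$. Conversely, suppose that a $\mathcal K$-function $f$ is not convex on a segment $\{\theta+tv:a\le t\le b\}$. For some $\alpha$ and some $\delta>0$, the maximum of $f(\theta+tv)+\alpha t+\delta t^2$ exceeds both endpoint values. For large $L$, the function $f(\theta+tv+z)+\alpha t+\delta t^2-L\|z\|^2$, with $z\perp v$, then has an interior maximum on a thin cylinder around the segment. This produces $B\in\mathcal K$ with $v'Bv=-2\delta$, so $v\notin D$. Hence (ii) holds exactly when $D$ spans $\mathbb R^d$.

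If (ii) holds, a linear change of variables turns every $\mathcal K$-function into an $\mathcal S_0$-function. Then (i) follows from Theorem 2(b), whose proof does not use Theorem 1.

From now on, suppose that $D\subseteq e^\perp$ for a unit vector $e$. For unit $v$, write $\Pi_v=I-vv'$. Since functions will be added together, the first task is to find a large enough convex cone inside $\mathcal K$.

**Lemma A.1.** *There is a continuous function $\kappa$ from the unit sphere to $[0,\frac12]$, positive outside $e^\perp$, such that $\mathcal K$ contains the convex cone $\mathcal G$ generated by the positive semi-definite matrices and the matrices $\Pi_v-\kappa(v)vv'$.*

*Proof.* For unit $u$ and $v$, put

$$m(u)=\max\{s\in[0,1]:\Pi_u-suu'\in\mathcal K\},\qquad \kappa(v)=\tfrac12\inf_{\|u\|=1}\{m(u)+1-\langle u,v\rangle^2\}.$$

Then $\kappa$ is continuous with values in $[0,\frac12]$. If $v\notin e^\perp$, choose $B\in\mathcal K$ with $v'Bv=-2s<0$. For large $t$, the matrix $t\Pi_u-suu'-B$ is positive definite at $u=\pm v$, and hence for nearby $u$. So $m$ is bounded away from zero near $\pm v$, which gives $\kappa(v)>0$.

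It remains to show that $B=\sum_jt_j(\Pi_{v_j}-\kappa(v_j)v_jv_j')$ lies in $\mathcal K$ when $t_j\ge0$ and $\sum_jt_j=1$. This is clear if $B\succeq0$. Otherwise let $Bu=-su$, with $s>0$ and $\|u\|=1$. The matrix $I-B$ is positive semi-definite with trace at most $3/2$, so the other eigenvalues of $B$ are at least $1/2$. Also,

$$s=\sum_jt_j\big[(1+\kappa(v_j))\langle u,v_j\rangle^2-1\big]\le\max_j\big[\kappa(v_j)-(1-\langle u,v_j\rangle^2)\big]\le\tfrac12m(u).$$

Therefore $B\succeq\frac12(\Pi_u-m(u)uu')\in\mathcal K$. ∎

The next lemma produces an arbitrarily large gradient in the single direction $e$, by spreading its growth over many scales. Write $[a,b]e=\{te:a\le t\le b\}$.

**Lemma A.2.** *For each $M\ge0$ there is a $C^\infty$ function $\chi$, supported in $N_4(0)$, such that $I+\nabla^2\chi\in\mathcal G$ and $\operatorname{dist}(\nabla\chi,[0,M]e)\le5$ everywhere, and $\|\nabla\chi-Me\|\le5$ at some point of $N_1(0)$.*

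*Proof.* Fix a smooth $\sigma:\mathbb R\to[0,1]$, supported in $(-2,0)$, with $\sigma(-1)=1$. Put $\Lambda=1+\sup(|\sigma'|+|\sigma''|)$, $c=1/(2\Lambda)$ and

$$R(x)=\tfrac12\Big(M\langle e,x\rangle+\sqrt{M^2\langle e,x\rangle^2+c^2\|x\|^2}\Big).$$

The function $R$ is convex and positively homogeneous of degree one. Away from the origin, its gradient is within $c/2$ of $[0,M]e$, and $\|\nabla R(e)-Me\|\le c/2$. On the unit sphere $0\le R\le M+1$, with $\Lambda R=1/4$ on $e^\perp$.

Let $\eta\in(0,1)$ be small. Choose a smooth $w$ on $[0,\infty)$ whose derivative is non-decreasing, is proportional to $r$ near zero, and satisfies

$$w'(r)=3+\eta\log r\quad\text{for }\exp(-2/\eta)\le r\le1,$$

and such that $w(r)=r^2/2$ for $r\ge4$. Define

$$\chi(x)=w(\|x\|)-\tfrac12\|x\|^2+\sigma(\eta\log\|x\|)R(x).$$

Write $x=rv$ with $\|v\|=1$. Outside the annulus $\exp(-2/\eta)<r<1$, the matrix $I+\nabla^2\chi$ is the Hessian of the convex function $w(\|x\|)$, so it lies in $\mathcal G$. On the annulus,

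$$r(I+\nabla^2\chi)=w'(r)\Pi_v+\eta vv'+\sigma\nabla^2R(v)+\eta E\ \succeq\ \Pi_v+\eta vv'+\eta E,$$

where $\sigma$ and its derivatives are evaluated at $\eta\log r$, and

$$E=\sigma'\big[v\nabla R(v)'+\nabla R(v)v'+R(v)(I-2vv')\big]+\eta\sigma''R(v)vv'.$$

There is an $L\ge1$, independent of $x$ and $\eta$, with $\|E\|\le L$. Euler's identity gives $v'Ev=(\sigma'+\eta\sigma'')R(v)\ge-\Lambda R(v)$. For $\xi=\alpha v+z$ with $z\perp v$, the bound $2\eta L|\alpha|\|z\|\le4\eta^2L^2\alpha^2+\frac14\|z\|^2$ gives

$$\eta\,\xi'E\xi\ge-\big(\eta\Lambda R(v)+4\eta^2L^2\big)\alpha^2-\big(\tfrac14+\eta L\big)\|z\|^2.$$

Hence, if $\eta\le1/(8L^2)$,

$$r(I+\nabla^2\chi)\succeq\tfrac12\Pi_v+\eta\big(\tfrac12-\Lambda R(v)\big)vv'. \tag{A.1}$$

The right side is positive semi-definite unless $v$ lies in $V=\{v:\|v\|=1,\ \Lambda R(v)\ge\frac12\}$. This compact set misses $e^\perp$, so $\kappa\ge\kappa_0$ on $V$ for some $\kappa_0\in(0,\frac12]$. Require also that $2\eta\Lambda(M+1)\le\kappa_0$. For $v\in V$, the right side of Equation (A.1) then dominates $\frac12(\Pi_v-\kappa(v)vv')$. Thus $I+\nabla^2\chi\in\mathcal G$ everywhere.

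Finally,

$$\nabla\chi=(w'(r)-r)v+\sigma\nabla R(v)+\eta\sigma'R(v)v.$$

The first term has norm at most $4$ and the last has norm at most $1/4$. The middle term is within $1/4$ of $[0,M]e$, and at $x=\exp(-1/\eta)e$ it is within $1/4$ of $Me$. ∎

I now insert copies of $\chi$ densely. Lipschitz functions with densely oscillating derivatives are classical (see Rockafellar, 1982). Lemma A.2 allows one to be built without leaving $\mathcal G$.

Work on the torus $\mathbb R^d/\mathbb Z^d$, with a countable base $U_1,U_2,\dots$ of non-empty open sets. Put $\varepsilon_k=(1-2^{-k})\varepsilon$, $\phi_0=0$ and $F_0=\emptyset$. I construct smooth functions $\phi_k$ and increasing finite unions $F_k$ of closed balls of positive radius such that

$$(1-2^{-k})I+\nabla^2\phi_k\in\mathcal G,\qquad\operatorname{dist}(\nabla\phi_k,[0,1]e)\le\varepsilon_k. \tag{A.2}$$

In addition, $\phi_k=\phi_{k-1}$ near $F_{k-1}$, $\|\nabla\phi_k-e\|<\varepsilon$ on $F_k$, and the interior of $F_k$ meets $U_k$.

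If $U_k$ meets $F_{k-1}$, change nothing. Otherwise take $x\in U_k$ and $s\in[0,1]$ with $\|\nabla\phi_{k-1}(x)-se\|\le\varepsilon_{k-1}$. Choose $0<r\le\min\{\varepsilon/10,2^{-k}\}$ so that $N_{4r}(x)\subset U_k$ and $\nabla\phi_{k-1}$ varies by at most $2^{-k-1}\varepsilon$ on this ball. Take $\chi$ from Lemma A.2 with $M=2^k(1-s)/r$, and set

$$\phi_k=\phi_{k-1}+2^{-k}r^2\chi\big((\cdot-x)/r\big).$$

The matrix in Equation (A.2) changes by $2^{-k}(I+\nabla^2\chi)\in\mathcal G$. The added gradient is within $5\cdot2^{-k}r\le2^{-k-1}\varepsilon$ of $[0,1-s]e$. Both parts of Equation (A.2) therefore persist. At some point of $N_r(x)$ we have $\|\nabla\phi_k-e\|\le\varepsilon_k<\varepsilon$. Add a small closed ball around that point to $F_{k-1}$ to obtain $F_k$.

The increment $\phi_k-\phi_{k-1}$ is 2-Lipschitz and supported in a ball of radius $4r$, so its absolute value is at most $8\cdot2^{-k}$. Thus $\phi_k$ converges uniformly to a function $\phi$, which is 2-Lipschitz by Equation (A.2). Subtract a constant to give $\phi$ mean zero, and regard it as a periodic function on $\mathbb R^d$.

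Since $\mathcal G$ is a convex cone containing $I$, the Hessian of $\frac12\|\theta\|^2+n^{-1}\sum_i\phi_k(\theta-x_i)$ lies in $\mathcal G\subseteq\mathcal K$. Letting $k\to\infty$ proves (a). On the dense open set $O=\bigcup_k\operatorname{int}F_k$, the function $\phi$ is smooth and $\|\nabla\phi-e\|<\varepsilon$. The finite intersection $\bigcap_i(x_i+O)$ is again dense and open, which proves (b). ∎

## Appendix B. Proof of Theorem 2

### B.1. Necessity

In each case I construct non-random locally Lipschitz functions in the class that tend to zero locally uniformly, while their gradients have norm at least one somewhere in $N_1(0)$.

First, suppose that the integral in (a) diverges. Then $\int_1^\infty\min\{h(t),t\}t^{-2}dt=\infty$. Indeed, either $h(t)<t$ for all large $t$, or there are arbitrarily large $t$ for which the interval $[t,2t]$ contributes at least $1/2$. Given $\eta\in(0,1)$, there is therefore a continuous $g$, with compact support in $(1,\infty)$ and $0\le g\le h$, such that

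$$p(t)=\eta\exp\int_0^t\frac{g(u)}{u(u+g(u))}\,du$$

equals $1$ for large $t$.

The function $r(t)=p(t)/t$ satisfies $r'/r=-1/(t+g(t))$ and is a decreasing bijection of $(0,\infty)$. Define $w$ by $w(0)=0$ and $w'(r(t))=p(t)$. Then $w'/r=t$ and $w''=-g(t)$. Away from the origin, $f(\theta)=w(\|\theta\|)$ thus has Hessian eigenvalues $-g(t),t,\dots,t$. Near the origin $f(\theta)=\|\theta\|$, so no function tests $f$ at $0$. Hence $f$ is a $\mathcal C_h$-function whose gradient has norm one near the origin.

Moreover, $\eta\le w'\le1$, and $w'(r)=\eta$ for $r\ge\eta$. So $0\le f(\theta)\le\eta(1+\|\theta\|)$, and it suffices to let $\eta\to0$.

Second, suppose that the integral in (b) diverges. Put $t_k=4^k$ and $h_k=h(t_k)$. Monotonicity gives $\sum_k(h_k/t_k)^{1/2}=\infty$. Fix $k_0\ge0$ with $h_{k_0}>0$.

Choose an even function $m$, smooth away from zero, with $0\le m(x)\le|x|$, $m(x)=|x|$ for $|x|\le1$, and $m(x)=0$ for $|x|\ge3$. Require also that $m$ be concave on $[1,2]$ and convex on $[2,3]$, with $m(2)=1$. Let $L=\sup_{x\ne0}|m''(x)|$. Writing $(x,y)$ for the first two coordinates, define

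$$f=7\eta|y|+\sum_{k=k_0}^{k_1}\frac{t_k}2\,m\Big(\frac x{r_k}\Big)(b_k-|y|)_+^2,\qquad b_k=\frac\eta{t_k},\quad r_k=\eta\Big(\frac L{t_kh_k}\Big)^{1/2}.$$

Since $r_{k+1}\le r_k/2$, we have $\sum_km(x/r_k)\le6$. Hence $0\le f\le7\eta|y|+3\eta^2$, whatever $k_1$ is. To see that $f$ is an $\mathcal S_h$-function, consider three cases.

- If $y=0$, the one-sided derivatives in both directions of the $y$-axis are at least $7\eta-6\eta>0$. No function tests $f$ there.
- If $y\ne0$ and $x=0$, any test function for $f$ also tests the locally affine function $7\eta|y|$. Its Hessian is positive semi-definite.
- If $xy\ne0$, delete the terms with $b_k\le|y|$. Any test function for $f$ also tests the remaining function, which is smooth near the point. Let $B$ be the Hessian of that function. Its diagonal entries are non-negative, except possibly $B_{11}$. A term contributes negatively to $B_{11}$ only if $r_k<|x|<2r_k$, which holds for at most one $k$. In that case $B_{11}\ge-Lt_kb_k^2/(2r_k^2)=-h_k/2$, while $\mu_+(B)\ge B_{22}\ge t_k$. So $B\in\mathcal S_h$.

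As $x,y\downarrow0$,

$$\frac{\partial f}{\partial x}\to\sum_{k=k_0}^{k_1}\frac{t_kb_k^2}{2r_k}=\frac\eta{2\sqrt L}\sum_{k=k_0}^{k_1}\Big(\frac{h_k}{t_k}\Big)^{1/2}.$$

For each $\eta$, choose $k_1$ so that this limit exceeds one, and then let $\eta\to0$.

### B.2. Sufficiency

Let $(\mathcal K,\gamma)$ be $(\mathcal C_h,1)$ or $(\mathcal S_h,\frac12)$, and suppose that $\int_1^\infty h(t)^\gamma t^{-\gamma-1}dt<\infty$. The strictly increasing function $H(t)=h(t)+1+\sqrt t$ satisfies the same condition. Writing $H^{-1}(u)^{-\gamma}=\int_{H^{-1}(u)}^\infty\gamma t^{-\gamma-1}dt$ and applying Fubini's theorem gives

$$\int_{H(1)}^\infty\Big(\frac u{H^{-1}(u)}\Big)^\gamma\frac{du}u\le\int_1^\infty\frac{H(t)^\gamma}{t^{\gamma+1}}\,dt<\infty. \tag{B.1}$$

For $\gamma=\frac12$ this is a form of the growth condition of Keller (1957) and Osserman (1957). The next two lemmas take the place of the inequalities that convexity would provide.

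**Lemma B.1.** *There is a $C\ge1$, depending only on $d$ and $h$, such that every $\mathcal K$-function $f$ on a neighbourhood of $N_r(\theta)$ satisfies*

$$f(\theta+x)-f(\theta)\le C\Big(\frac{\max_{N_r(\theta)}f-f(\theta)}r+r\Big)\|x\|,\qquad\|x\|\le r.$$

*Proof.* It suffices to find $r_0>0$ and a continuous $W$ on $N_{r_0}(0)$ with two properties: $\|x\|\le W(x)\le3\sqrt d\|x\|$, and $W$ is tested at every non-zero interior point by a function whose Hessian there is not in $\mathcal K$.

Given such a $W$, put $a=(\max_{N_r(\theta)}f-f(\theta))/r+r/r_0$. The function $f(\theta+x)-f(\theta)-a^2W(x/a)$ is non-positive at $x=0$ and on $\|x\|=r$. A positive maximum would produce a test function for $f$ with Hessian outside $\mathcal K$. Hence $f(\theta+x)-f(\theta)\le3\sqrt d\,a\|x\|$, as required.

For $\mathcal C_h$, take $W(x)=w(\|x\|)$, where $w(0)=0$ and $w'(s)=2-\int_0^sH(2/u)du$. The integral is finite, so $r_0$ can be chosen with $w'\ge1$ on $[0,r_0]$. At radius $s$ the Hessian has eigenvalues $-H(2/s)$ and $w'(s)/s\le2/s$. It is therefore not in $\mathcal C_h$.

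For $\mathcal S_h$, let $b_0(s)$ be the unique positive solution of $b_0=s^2H(3/b_0)$. Then $b_0(s)$ is increasing and $b_0(s)/s^2$ is decreasing. If $b_0(s)/s^2>u\ge H(1)$ then $s^2<3/(uH^{-1}(u))$. By Equation (B.1), $b_0(s)/s^2$ is thus integrable near zero, and monotonicity then gives $b_0(s)/s\to0$ as $s\to0$.

Let $b(s)=\int b_0(us)k(u)du$, where $k$ is a smooth probability density supported in $(1,2)$, and let $b(0)=0$. Then $b_0\le b\le4b_0$, and $s|b'|+s^2|b''|$ is at most a constant multiple of $b$. Choose $A$ so that

$$3d\,\big(b'^2/b+|b''|\big)\le(A-1)\,b/s^2.$$

Define $w(0)=0$ and $w'(s)=2-A\int_0^sb(u)u^{-2}du$. Take $r_0$ so small that $w'\ge1$ and $b(s)\le s/(3d)$ on $[0,r_0]$. Set

$$W=\min_iW_i,\qquad W_i(x)=w(|x_i|)+3\sum_{j\ne i}\sqrt{x_j^2+b(|x_i|)^2}.$$

We have $\sum_j|x_j|\le W_i(x)\le3\sum_j|x_j|$, with equality on the right exactly when $x_i=0$. At $x\ne0$ the minimum is therefore attained by some $i$ with $s=|x_i|>0$, and this $W_i$ tests $W$ at $x$.

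The Hessian of $(y,z)\mapsto\sqrt{y^2+z^2}$ is at most $I/z$ for $z>0$. Hence $B=\nabla^2W_i(x)$ is dominated by the diagonal matrix with $i$-th entry $-b/s^2$ and all other entries $3/b$. It follows that $\mu_+(B)\le3/b_0$ and

$$B_{ii}\le-b_0/s^2=-H(3/b_0)<-h(\mu_+(B)).$$

So $B\notin\mathcal S_h$. ∎

**Lemma B.2.** *For each $\tau>0$ there are a finite Borel measure $\nu$ on $N_\tau(0)$ and constants $c\in(0,\tau)$ and $S$ with the following property. If $f$ is a $\mathcal K$-function on a neighbourhood of $N_\tau(0)$ and $\nu\{f>0\}<c$, then $f\le S$ on $N_c(0)$.*

*Proof for $\mathcal C_h$.* Let $\nu$ be Lebesgue measure. I use the Alexandrov–Bakelman–Pucci contact argument in the sliding form of Savin (2007), with a test function adapted to $h$.

For $A\ge H(1)$, solve $w''=H^{-1}(A(1+w'))$ with $w(0)=w'(0)=0$. Then $w'$ increases to infinity at $R=A^{-1}\int_A^\infty du/H^{-1}(u)$. By Equation (B.1), $A$ can be fixed so that $R\le\min\{1,\tau/4\}$. Put $q(x)=w(\|x\|)$ for $\|x\|<R$.

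Since $w''\ge1$ is increasing, the largest eigenvalue of $\nabla^2q$ is $w''$ and the smallest is $w'/\|x\|\ge\max\{1,w'\}$. As $h(w'')\le A(1+w')$,

$$B\in\mathcal C_h\ \text{ and }\ B\preceq\nabla^2q(x)\quad\Longrightarrow\quad B\succeq-2A\,\nabla^2q(x). \tag{B.2}$$

Let $S=w(R/2)+1$, and suppose that $f(x_0)>S$ for some $x_0\in N_{R/4}(0)$. Consider the sup-convolution $g(x)=\max_{z\in N_\tau(0)}\{f(z)-\|z-x\|^2/\delta\}$. The function $g+\|\cdot\|^2/\delta$ is convex. For small $\delta$ and $\|x\|<\tau/2$, we have $f\le g\le f+1$ and the maximizing $z$ is interior. A test function for $g$ then translates into one for $f$, so $g$ is a $\mathcal C_h$-function on that ball.

For each $y\in N_{R/4}(0)$, maximize $g(x)-q(x-y)$ over $\|x-y\|<R$. Since $g$ is Lipschitz on bounded sets and $w'\to\infty$, maximizers exist and satisfy $\|x-y\|\le R'$, for some $R'<R$ independent of $y$. Let $E$ be the compact set of all these maximizers. At each of them $g(x)\ge g(x_0)-w(R/2)>1$, so $E\subseteq\{f>0\}$.

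At points of $E$, the semi-convex function $g$ is touched from above, on balls of fixed radius, by functions with uniformly bounded Hessians. Hence $g$ is differentiable at these points and $\nabla g$ is Lipschitz on $E$. The first-order condition shows that the Lipschitz map

$$\Phi(x)=x-(\nabla q)^{-1}(\nabla g(x))$$

sends $E$ onto $N_{R/4}(0)$.

By Alexandrov's theorem, $g$ has a second-order expansion at almost every $x\in E$. Its Hessian $B$ there lies in $\mathcal C_h$ and satisfies $B\preceq Q$, where $Q=\nabla^2q(x-\Phi(x))$. By Equation (B.2), the Jacobian $\det(I-Q^{-1}B)$ lies in $[0,(1+2A)^d]$. The area formula now gives

$$\nu\{f>0\}\ge\nu(E)\ge(1+2A)^{-d}\nu(N_{R/4}(0)).$$

Take $c$ to be the smaller of the right side and $R/4$.

*Proof for $\mathcal S_h$.* Let $R=\min\{1,\tau/(4\sqrt d)\}$. Let $\nu$ be the sum, over $v\in\{-1,1\}^d$, of the images of Lebesgue measure on $[R,3R]$ under $s\mapsto sv$. Replacing $f$ by $\max\{f,0\}$, assume that $f\ge0$.

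Write $M(s)$ for the maximum of $f$ on $[-s,s]^d$. Let $Z$ be the set of $s\in[R,3R]$ for which $f$ vanishes at every vertex of that cube. If $\nu\{f>0\}<R$ then $Z$ has Lebesgue measure greater than $R$. Put

$$\delta(u)=\Big(\frac{18u}{H^{-1}(u/(16d))}\Big)^{1/2},\qquad\rho(u)=6C\sqrt d\,\delta(u).$$

By Equation (B.1) and monotonicity of $H^{-1}$, there is a $k_0$ with $2^{k_0}\ge16dH(1)$ and $\sum_{k\ge k_0}\rho(2^k)<R$. I claim that, for $u=2^k$ with $k\ge k_0$,

$$s\in Z\ \text{ and }\ M(s+\rho(u))\le2u\quad\Longrightarrow\quad M(s)\le u. \tag{B.3}$$

To prove this, abbreviate $\delta=\delta(u)$ and $\rho=\rho(u)$, and let

$$q(x)=\frac{3u}{\delta^3}\sum_i(|x_i|-s)_+^3-\frac u{32d}\|x\|^2.$$

On $[-s-\delta,s+\delta]^d$ the subtracted term is at most $u/2$. So $f-q$ is negative on the boundary of this cube and non-negative at the origin, and it attains its maximum at an interior point $x$.

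There $\mu_+(\nabla^2q)\le18u/\delta^2$, which gives $h(\mu_+(\nabla^2q))<u/(16d)$. If $|x_i|\le s$ for some $i$, the $i$-th diagonal entry of $\nabla^2q$ would equal $-u/(16d)$, contradicting $\nabla^2q(x)\in\mathcal S_h$. Thus $x$ is within $\delta\sqrt d$ of a vertex of $[-s,s]^d$. Lemma B.1, applied at that vertex with radius $\rho$, gives

$$f(x)\le C(2u/\rho+\rho)\delta\sqrt d=(2u+\rho^2)/6\le u/2.$$

Since $q\le0$ on $[-s,s]^d$, it follows that $M(s)\le f(x)-q(x)\le u$. This proves the claim.

By Equation (B.3), the set $\{s\in Z:2^k<M(s)\le2^{k+1}\}$ has diameter at most $\rho(2^k)$ for each $k\ge k_0$. If $M(R)>2^{k_0}$, these sets would cover $Z$, whose measure would then be less than $R$. The lemma therefore holds with $c=R$ and $S=2^{k_0}$. ∎

Now let $\lambda_n$ and $\lambda_0$ be as in the definition of the sub-gradient property, and let $\Gamma\subset\Theta$ be compact.

First, I bound the $\lambda_n$ from above. Suppose that $N_\tau(\theta)\subset\Theta$, and put $f_n=\lambda_n(\theta+\cdot)-\max_{N_\tau(\theta)}\lambda_0-1$. Continuity in $\theta$ makes $\lambda_n$ jointly measurable, so Fubini's theorem and bounded convergence give $\mathbb E\,\nu\{f_n>0\}\to0$. By Lemma B.2 and a finite cover, $\lambda_n$ is bounded above by a constant on any given compact subset of $\Theta$, with probability tending to one.

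Second, I show that the functions converge uniformly. Choose $r\le1$ so that the closed $r$-neighbourhood of $\Gamma$ lies in $\Theta$. Choose a constant $S$ that bounds both $|\lambda_0|+1$ and, with probability tending to one, $\lambda_n$ from above on that neighbourhood. For $\delta\le r/(2C)$, let $Z$ be a finite $\delta$-net in $\Gamma$. With probability tending to one, $|\lambda_n-\lambda_0|\le\delta$ on $Z$ as well.

On these events take $\theta\in\Gamma$ and $z\in Z$ within $\delta$ of each other, and put $\Delta=\lambda_n(z)-\lambda_n(\theta)$. Lemma B.1, centred first at $z$ and then at $\theta$, gives

$$-\Delta\le C\delta(2S/r+r),\qquad\Delta\le C\delta\big((2S+\Delta)/r+r\big).$$

Hence $|\Delta|\le2C\delta(2S/r+r)$. Since $\delta$ can be arbitrarily small and $\lambda_0$ is continuous, $\sup_\Gamma|\lambda_n-\lambda_0|\to0$ in probability.

Third, fix $\varepsilon>0$. For $z\in\Gamma$, let $\ell_z$ be the affine function tangent to $\lambda_0$ at $z$. Choose $0<r_z\le\varepsilon$ so that $N_{2r_z}(z)\subset\Theta$ and $|\lambda_0-\ell_z|\le\varepsilon r_z$ on that ball. Cover $\Gamma$ by finitely many of the open balls $\{\|\theta-z\|<r_z\}$. With probability tending to one, $|\lambda_n-\ell_z|\le2\varepsilon r_z$ on all the corresponding doubled balls.

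On that event, Lemma B.1 gives

$$(\lambda_n-\ell_z)(\theta+x)-(\lambda_n-\ell_z)(\theta)\le5C\varepsilon\|x\|\qquad\text{for }\|\theta-z\|<r_z,\ \|x\|\le r_z.$$

By point-wise convergence the same inequality holds for $\lambda_0$. Both $\lambda_n-\ell_z$ and $\lambda_0-\ell_z$ are thus locally $5C\varepsilon$-Lipschitz on the open ball. Every element of $\partial\lambda_n(\theta)$ is therefore within $10C\varepsilon$ of $\nabla\lambda_0(\theta)$, simultaneously for all $\theta\in\Gamma$. This proves Equation (1). ∎
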